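# A short proof of linear primal-dual convergence under an error bound in distributed convex interval optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Song and Hu stated a linear convergence theorem for a primal-dual algorithm that minimizes a sum of interval functions over a network. We give a short proof of that theorem on its whole step-size range. We assume a connected network with symmetric aperiodic averaging weights, convex endpoint functions with Lipschitz gradients, a solvable scalarized problem, and an error bound implied by the original criterion. The proof rests on one identity for a constant block matrix and estimates no function values. We also show that the original criterion cannot hold with two or more agents, whereas the error bound holds for strongly convex and for least-squares endpoint functions.

**Keywords:** distributed interval optimization; Pareto solution; linear convergence; primal-dual algorithm; error bound

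## 1. Introduction

In distributed optimization, agents minimize the sum of their private costs by exchanging information with their neighbors [2]. A cost known only up to lower and upper bounds is naturally modeled by an interval function. Intervals are only partially ordered, so one looks for Pareto solutions [3]. A stochastic method for finding them over a network was given in [4]. Wang, Wang, Song and Hu [1] proposed a primal-dual method with a constant step size, and their main result [1, Theorem 2] asserts its linear convergence.

For scalar costs, that method reduces to the Wang–Elia iteration [5, 6]. Liang, Wang and Yin [7] obtained linear convergence under metric subregularity, and Yi et al. [8] treated a related iteration under a restricted secant inequality. The shortest proof we know in this area is due to Alghunaim and Sayed [9]. It requires a fixed cost, a unique minimizer, and a dual step size bounded in terms of a restricted strong convexity modulus, so it does not yield the theorem of [1]. The argument in [1] builds a three-part Lyapunov function from a distance, function values and a weight error. It bounds this function on both sides, estimates its increments term by term, and invokes a supermartingale-type lemma.

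We revisit the distributed interval optimization problem

$$
(\mathrm{DIOP})\qquad \min_{\xi\in\mathbb R^p}\ \sum_{i=1}^n G_i(\xi),\qquad G_i=[L_i,R_i],
$$

where $L_i\le R_i$ are convex and have Lipschitz gradients. Throughout, the network is connected with symmetric aperiodic averaging weights, the scalarized problem is solvable, and the step size lies in the range of [1]. We contribute the following.

(a) We replace the Lyapunov function of [1] by a fixed quadratic norm. Multiplying one step of the iteration by the matrix of this norm makes the primal-dual coupling cancel, and a descent inequality follows in a few lines.

(b) Under an error bound, we deduce linear convergence from this inequality and the triangle inequality. Strong convexity and uniqueness of the solution are not needed. The result contains [1, Theorem 2].

(c) We show that the criterion of [1], read literally, is never satisfied when $n\ge2$. Our proof does not exploit this defect. Our weaker criterion holds automatically under the strong convexity assumed in [1].

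The tools are not new. The norm is the primal-dual splitting metric of He and Yuan [10], Condat [11] and Vũ [12], written in other coordinates. The shift of the multiplier that links such iterations appears in [9, Lemma 3 and Remark 2]. Combining a descent inequality with an error bound is standard; see [13, Section IV]. What we add is the observation that these ideas cover the whole setting of [1], including its moving weights, and reduce there to one direct computation.

Section 2 collects background, and Section 3 presents the algorithm and the descent inequality. Section 4 proves linear convergence, Section 5 gives an example, and Section 6 concludes.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I$ for an identity matrix, and $\mathbf 1_n$ for the all-ones vector. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

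## 2. Preliminaries

This section recalls what is needed about graphs, convex functions and intervals.

### 2.1. Graph theory

The agents $1,\dots,n$ are the vertices of an undirected graph $\mathcal G$. Its weight matrix $\mathcal A=(a_{ij})$ is symmetric and nonnegative. For $i\ne j$, we have $a_{ij}>0$ exactly when $i$ and $j$ are adjacent.

**Assumption 1.** *The graph $\mathcal G$ is connected, and $\mathcal A$ is aperiodic with row sums equal to $1$.*

Only connectivity is displayed as an assumption in [1]. The conditions on the weights are used there in the proof of Lemma 5, which needs $\mathcal A^k\to\frac1n\mathbf 1_n\mathbf 1_n^\top$.

By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $\mathcal A$, and all other eigenvalues have modulus at most some $\gamma\in(0,1)$. Thus every $z\in\mathbb R^n$ with mean $\bar z$ satisfies

$$
\|\mathcal A^kz-\bar z\mathbf 1_n\|\le\gamma^k\|z-\bar z\mathbf 1_n\|. \tag{2.1}
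$$

Let $\sigma$ be the largest eigenvalue of the Laplacian $I-\mathcal A$, and put $P=(I-\mathcal A)\otimes I_p$. Then $0\preceq P\preceq\sigma I$, and $\ker P$ consists of the vectors $s=(s_1,\dots,s_n)\in\mathbb R^{np}$ with $s_1=\dots=s_n$.

### 2.2. Convex analysis

We use the textbook cocoercivity inequality.

**Lemma 1.** [14, Theorem 2.1.5] *If $\phi:\mathbb R^m\to\mathbb R$ is convex and $\nabla\phi$ is $\beta$-Lipschitz with $\beta>0$, then for all $a,b$,*

$$
\langle\nabla\phi(a)-\nabla\phi(b),a-b\rangle\ge\frac1\beta\|\nabla\phi(a)-\nabla\phi(b)\|^2 .
$$

### 2.3. Interval optimization problems

**Definition 1.** *A point $s^*\in\Omega$ is a Pareto solution for $[L,R]$ on $\Omega$ if no $s\in\Omega$ satisfies $L(s)\le L(s^*)$ and $R(s)\le R(s^*)$ with at least one inequality strict.*

For $0<\theta<1$, such a point $s$ would strictly decrease $\theta L+(1-\theta)R$. Hence every minimizer of this combination on $\Omega$ is a Pareto solution.

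## 3. Optimization model and algorithm

We now describe the model and the iteration of [1].

### 3.1. Optimization model

Give agent $i$ its own copy $s_i$ of the decision variable. The DIOP then asks for a Pareto solution for $[L,R]$ on $\ker P$, where $L(s)=\sum_iL_i(s_i)$ and $R(s)=\sum_iR_i(s_i)$.

Each agent chooses an initial weight $z_i^0\in(0,1)$. The mean $\bar z$ of these weights determines the scalarized problem

$$
\min_{s\in\ker P}F(s),\qquad F=\bar zL+(1-\bar z)R. \tag{3.1}
$$

**Assumption 2.** *(a) All $L_i$ and $R_i$ are convex and have Lipschitz gradients.*

*(b) Problem (3.1) has a solution.*

Both parts follow from [1, Assumption 2], which requires strong convexity and Lipschitz gradients.

### 3.2. Algorithm

Starting from arbitrary $s^0,t^0\in\mathbb R^{np}$, the algorithm is

$$
\begin{aligned}
s_i^{k+1}&=s_i^k-h\Big(z_i^k\nabla L_i(s_i^k)+(1-z_i^k)\nabla R_i(s_i^k)+(Ps^k)_i+(Pt^k)_i\Big),\\
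z^{k+1}&=\mathcal Az^k,\\
t^{k+1}&=t^k+hPs^k.
\end{aligned}\tag{3.2}
$$

As in [1], the step size satisfies

$$
0<h<\frac2{K+4\sigma}, \tag{3.3}
$$

where $K>0$ is any Lipschitz constant of $\nabla F$. For $w=(s,t)$, define

$$
\mathcal I(w)=\big(\nabla F(s)+Ps+Pt,\ -Ps\big),\qquad Tw=w-h\mathcal I(w).
$$

Thus $T$ is one step of (3.2) with all weights frozen at $\bar z$.

The primal-dual solution set is the closed set $W^*=\{w:\mathcal I(w)=0\}$. A point $s\in\ker P$ solves (3.1) exactly when $\nabla F(s)$ lies in $(\ker P)^\perp$, which is the range of $P$. So $W^*$ is nonempty, and its primal components are the solutions of (3.1). By Section 2.3, they are Pareto solutions of the DIOP.

Set

$$
Q=hP,\qquad H=\begin{bmatrix}I&Q\\Q&I\end{bmatrix},\qquad\|v\|_H^2=\langle Hv,v\rangle .
$$

Since $\|Q\|=h\sigma<\frac12$ by (3.3), this defines a norm, and

$$
(1-h\sigma)\|v\|^2\le\|v\|_H^2\le2\|v\|^2. \tag{3.4}
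$$

The basic estimate is the following descent inequality, proved in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 and (3.3) hold, and put $c=1-\frac h2(K+3\sigma)>0$. For every $w$ and every $w^*\in W^*$,*

$$
\|Tw-w^*\|_H^2\le\|w-w^*\|_H^2-c\,\|w-Tw\|^2. \tag{3.5}
$$

## 4. Main results

We first state the criterion and then derive the rate. Let $d(w)$ and $d_H(w)$ be the distances from $w$ to $W^*$ in the norms $\|\cdot\|$ and $\|\cdot\|_H$.

**Criterion.** There is $\kappa>0$ such that

$$
\|\mathcal I(w)\|\ge\kappa\,d(w)\qquad\text{for all }w. \tag{4.1}
$$

This error bound is a global form of the metric subregularity used in [7]. The criterion of [1] is

$$
\langle\mathcal I(w)-\mathcal I(w^*),w-w^*\rangle\ge\kappa\|w-w^*\|^2\qquad\text{for all }w, \tag{4.2}
$$

where $w^*$ is the Euclidean projection of $w$ onto $W^*$. Since $\mathcal I(w^*)=0$, the Cauchy–Schwarz inequality shows that (4.2) implies (4.1). The next theorem therefore contains [1, Theorem 2].

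**Theorem 2.** *Let Assumptions 1 and 2, (3.3) and (4.1) hold, and put $\rho=\exp(-ch^2\kappa^2/4)$. For every $r$ with $\max\{\rho,\gamma\}<r<1$, the iterates $w^k=(s^k,t^k)$ of (3.2) satisfy*

$$
d(w^k)=O(r^k).
$$

*Moreover, they converge at this rate to a point of $W^*$, whose primal component is a Pareto solution of the DIOP.*

*Proof.* By (4.1) and (3.4), $\|w-Tw\|^2\ge\frac12h^2\kappa^2d_H(w)^2$. Apply (3.5) with $w^*$ nearest to $w$ in $\|\cdot\|_H$. Since $1-\frac12ch^2\kappa^2\le\rho^2$, we obtain

$$
d_H(Tw)\le\rho\,d_H(w). \tag{4.3}
$$

Write $w^{k+1}=Tw^k+e^k$. The dual part of $e^k$ is zero, and its $i$-th primal block is

$$
-h(z_i^k-\bar z)\big(\nabla L_i(s_i^k)-\nabla R_i(s_i^k)\big).
$$

Fix $w^\circ\in W^*$ and put $m_k=1+\|w^k-w^\circ\|_H$. Lipschitz maps grow at most linearly, so (2.1) gives $\|e^k\|_H\le C\gamma^km_k$ with $C$ independent of $k$. By (3.5) and the triangle inequality, $m_{k+1}\le(1+C\gamma^k)m_k$. Hence $m_k\le m_0\exp\big(C/(1-\gamma)\big)$, and so $\|e^k\|_H\le C'\gamma^k$ for a constant $C'$.

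Now (4.3) gives $d_H(w^{k+1})\le\rho\,d_H(w^k)+C'\gamma^k$. By induction,

$$
d_H(w^k)\le\rho^kd_H(w^0)+C'k\max\{\rho,\gamma\}^{k-1}=O(r^k).
$$

Together with (3.4), this proves the first claim.

Finally, (3.5) gives $\|w^{k+1}-w^k\|\le c^{-1/2}d_H(w^k)+\|e^k\|=O(r^k)$. Summing these increments shows that $w^k$ converges at the rate $O(r^k)$. The limit lies in $W^*$ because this set is closed. ∎

The proof of the main theorem consists of this argument and the proof of Theorem 1. The next lemma, proved in the Appendix, serves only to explain the choice of criterion.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $n\ge2$, then (4.2) fails for every $\kappa>0$.*

*(b) Suppose there is $\mu>0$ such that $\langle\mathcal I(w),w-w^*\rangle\ge\mu\|s-s^*\|^2$ whenever $w^*=(s^*,t^*)$ is a Euclidean nearest point of $W^*$ to $w=(s,t)$. Then (4.1) holds. In particular, it holds if all $L_i$ and $R_i$ are strongly convex.*

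Thus Theorem 2 also covers the natural repair of (4.2), in which only the primal error appears on the right. Under the strong convexity assumed in [1], its conclusion holds with no additional criterion.

## 5. Example

Let $n\ge2$, let Assumption 1 hold, and consider

$$
G_i(\xi)=[\upsilon_{1i},\upsilon_{2i}]\,\|B_i\xi-b_i\|^2,\qquad 0<\upsilon_{1i}\le\upsilon_{2i}.
$$

Then (3.1) is a least-squares problem, so Assumption 2 holds. The map $\mathcal I$ is affine: for $w^\circ\in W^*$, we have $\mathcal I(w)=M(w-w^\circ)$ with a matrix $M\ne0$. Hence $W^*=w^\circ+\ker M$, and (4.1) holds with $\kappa$ the smallest positive singular value of $M$.

Theorem 2 therefore applies for every step size in (3.3). This includes the case where the $B_i$ share a nonzero null vector. In that case even the total cost is not strongly convex, and (3.1) has an unbounded solution set.

The simulation in [1] is the instance $n=9$, $p=1$, $B_i=1$, $b_i=6-i$ and $[\upsilon_{1i},\upsilon_{2i}]=[0.5,2]$. One may take $K=4$, and Assumption 1 gives $\sigma<2$, so the step size $h=0.1$ used there satisfies (3.3). Every $s_i^k$ then converges linearly to the mean of the $b_i$, which is $1$.

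## 6. Conclusions

Under Assumptions 1 and 2, the step-size rule (3.3) and the error bound (4.1), the iteration with frozen weights contracts the distance to the solution set in one fixed norm. The moving weights add only a geometrically decaying error. These two facts prove the theorem of [1] under weaker hypotheses, which strongly convex and least-squares problems satisfy.

## Use of AI tools declaration

This article was written by an AI system.

## Appendix

### Proof of Theorem 1

*Proof.* Since $0\preceq Q\preceq h\sigma I\preceq\frac12I$, we have $0\preceq Q-2Q^2\preceq h\sigma I$. The function

$$
\phi(s)=hF(s)+\tfrac12\langle s,(Q-2Q^2)s\rangle
$$

is therefore convex, and its gradient is $\beta$-Lipschitz with $\beta=h(K+\sigma)$.

Write $w-w^*=(x,y)$, $Tw-w^*=(x^+,y^+)$ and $g=\nabla\phi(s)-\nabla\phi(s^*)$. The step $\delta=w-Tw=h\mathcal I(w)-h\mathcal I(w^*)$ has the components

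$$
x-x^+=g+2Q^2x+Qy,\qquad y-y^+=-Qx .
$$

Multiplying by $H$ gives the key identity

$$
H\delta=\big(g+Qy^+,\ -Qx^+\big). \tag{A1}
$$

Take the inner product with $(x^+,y^+)$. The two terms containing $Q$ cancel by symmetry, and Lemma 1 yields

$$
\langle H\delta,Tw-w^*\rangle=\langle g,x\rangle-\langle g,x-x^+\rangle\ge\frac{\|g\|^2}\beta-\|g\|\,\|\delta\|\ge-\frac\beta4\|\delta\|^2 .
$$

Since $w-w^*=(Tw-w^*)+\delta$, expanding the square and using (3.4) gives

$$
\|w-w^*\|_H^2-\|Tw-w^*\|_H^2=\|\delta\|_H^2+2\langle H\delta,Tw-w^*\rangle\ge\Big(1-h\sigma-\frac\beta2\Big)\|\delta\|^2=c\|\delta\|^2 .\qquad∎
$$

In the variables $s$ and $u=t+2Qs$, the map $T$ reads $s^+=s-\nabla\phi(s)-Qu$, $u^+=u+Q(2s^+-s)$. This is the iteration of [11, 12], which explains the choice of $H$ and $\phi$. Accordingly, (3.5) is a form of the known Fejér inequality for that iteration; see [13, Eq. (22)].

### Proof of Lemma 2

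*Proof.* (a) Since $n\ge2$, there is $v$ with $Pv\ne0$. Take $(s^\circ,t^\circ)\in W^*$ and let $w=(s^\circ,t^\circ+v)$. Then $\mathcal I(w)=(Pv,0)\neq0$, so $w\notin W^*$. Yet every $w^*=(s^*,t^*)\in W^*$ satisfies

$$
\langle\mathcal I(w)-\mathcal I(w^*),w-w^*\rangle=\langle v,P(s^\circ-s^*)\rangle=0 .
$$

(b) Let $w^*$ be a nearest point of $W^*$ to $w$, and put $(x,y)=w-w^*$, $d=d(w)$ and $\ell=\|\mathcal I(w)\|$. The hypothesis gives $\mu\|x\|^2\le\ell d$.

The set $W^*$ is invariant under translation by $\{0\}\times\ker P$, so $y\perp\ker P$. Let $\lambda$ be the smallest positive eigenvalue of $P$, or $\lambda=1$ if $P=0$. The first component of $\mathcal I(w)-\mathcal I(w^*)$ then gives

$$
\lambda\|y\|\le\|Py\|\le\ell+(K+\sigma)\|x\| .
$$

With $b=\big(1+(K+\sigma)/\lambda\big)/\sqrt\mu$, it follows that

$$
d\le\|x\|+\|y\|\le\frac\ell\lambda+b\sqrt{\ell d}\le\frac\ell\lambda+\frac{b^2\ell}2+\frac d2 .
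$$

This is (4.1) with $\kappa=(2/\lambda+b^2)^{-1}$.

Finally, if all $L_i$ and $R_i$ are $\mu$-strongly convex, then so is $F$, and

$$
\langle\mathcal I(w),w-w^*\rangle=\langle\nabla F(s)-\nabla F(s^*),x\rangle+\langle Px,x\rangle\ge\mu\|x\|^2 .\qquad∎
$$
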